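# Medoid Saturation: The Effective Size of k-Medoids Coresets in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A slow client in federated learning can meet its deadline by training on a weighted subset of its data. FedCore selects this subset by k-medoids and weights each medoid by the size of its cluster. This paper asks how many uniformly drawn samples such a coreset is worth, and finds the exact exponent for high-dimensional data with independent coordinates of kurtosis $\kappa>1$. Out of $m$ samples, the effective size of the coreset keeps pace with its budget only up to $m^{1/\kappa}$ medoids. From $m^{4/(\kappa+3)}$ medoids on, it stays at $m^{2/(\kappa+1)+o(1)}$. For any Gaussian distribution whose covariance has stable rank $\gg\log m$, a coreset that keeps **half of the data** has effective size $\mathbf{m^{1/2+o(1)}}$. The law holds for the optimal clustering and for every local optimum of swap search. It yields matching upper and lower exponents for the gradient error and, in mean estimation, for the limiting loss of FedCore.

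## 1 Introduction

Federated learning (FL) proceeds in synchronized rounds, so its speed is set by the slowest participants. FedCore, proposed by Guo et al. [1], lets each straggler replace its dataset with a *coreset* that fits within the round deadline. The client clusters its gradients, or a proxy for them, by k-medoids. It then trains on the medoids, weighted by cluster size. If the coreset gradient is within $\epsilon$ of the full gradient, the excess loss after $R$ rounds is $\mathcal O(\epsilon)+\mathcal O(1/R)$ [1, Theorem 5.1].

**Motivations.** This guarantee leaves open how $\epsilon$ depends on the budget. The link given in [1] is a triangle inequality, which bounds $\epsilon$ by the average clustering cost. In high dimensions, pairwise distances are nearly equal, so this bound is nearly the same for all subsets of a given size. It cannot tell whether clustering is better or worse than sampling at random. We therefore study two **questions**:

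- **(Q1)** Which samples does k-medoids select in high dimensions, and what weights do they receive?
- **(Q2)** How many uniformly drawn samples is the coreset worth, and does a longer deadline keep improving it?

**Methods and Results.** Samples slightly closer to the mean than the rest are the nearest neighbors of many other samples, and are known as *hubs*. We prove that every swap-stable solution contains all sufficiently strong hubs, and we determine the exponent of each hub's weight (**Q1**). Summing the squared weights gives three phases: the effective size first grows with the budget, then falls behind it, and finally saturates (**Q2**). Our **contributions** are as follows:

1. We determine the exponent of the effective size for every polynomial budget, including budgets proportional to the dataset. The stable rank only needs to grow faster than $\log m$.
2. We prove a structure theorem for all swap-stable solutions simultaneously. It covers the exact optimum and the FasterPAM solver used by FedCore, run to convergence from any initialization.
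3. We derive the resulting training errors. For Gaussian data and a budget of $m/2$, the squared gradient error exceeds that of uniform sampling by a factor $m^{1/2+o(1)}$ in the settings of Section 6.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 explains the mechanism, and Section 5 states the main theorem. Section 6 applies it to learning tasks, and Section 7 concludes.

## 2 Related Works

**Coreset Methods for Training.** Three lines of work are closest to ours. 1) *Gradient matching by clustering* originates with CRAIG [2], which introduced the cluster-size weights and the triangle-inequality bound that FedCore uses. 2) *Local search* for medoids is implemented by FasterPAM [3], and swap-stable solutions are known to have cost within a factor 5 of optimal [4]. That guarantee concerns the cost and does not control the weights. 3) *Empirical studies of coreset weights* include Yang et al. [5], who observe that some CRAIG weights are very large and inflate the variance of mini-batch gradients. In this paper, we prove that large weights are forced even on homogeneous Gaussian data, and we compute their effect on the gradient of the whole coreset.

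**Hubs in High Dimensions.** Earlier results include the following. 1) *Iterated limits.* Newman, Rinott and Tversky [6, 7] let the dimension and then the sample size tend to infinity, and show that the variance of nearest-neighbor counts diverges. The splitting of a distance into norm terms and a pair term, and the role of kurtosis, come from their work. 2) *Hubs in learning.* Radovanović et al. [8] relate hubs to proximity to the mean, and Tomašev et al. [9] use them as cluster prototypes. 3) *Fixed dimension.* Here the probability mass of a Voronoi cell among $m$ random sites has second moment of order $m^{-2}$ [10], so there is no polynomial imbalance. In this paper, dimension and sample size grow together, the sites are chosen by an optimizer, and the exponents are exact. We know of no earlier result of this kind for k-medoids. Our counting of exponents follows the style of the random energy model [11].

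## 3 Preliminaries

### 3.1 k-Medoids Coresets on a Client

A client holds vectors $x_1,\dots,x_m\in\mathbb R^d$, which may be gradients or the proxies of [1, Section 4.3]. The cost of $S\subseteq[m]$ is
$$\operatorname{cost}(S)=\sum_{j=1}^m\min_{k\in S}\|x_j-x_k\|.$$
A set $S$ of $b$ medoids is **swap-stable** if exchanging one medoid for one non-medoid never lowers the cost. Optimal sets are swap-stable, and so are the sets at which FasterPAM converges.

Each sample is assigned to a nearest medoid, with ties broken arbitrarily. The weight $\delta_k$ is the size of the cluster of $k\in S$, counting $k$ itself, and $\delta_k=0$ for $k\notin S$.

### 3.2 Effective Size

We measure a coreset by Kish's effective sample size [12],
$$N_{\rm eff}=\frac{m^2}{\sum_k\delta_k^2},\qquad\text{so that}\qquad \frac1{m^2}\sum_{j=1}^m(\delta_j-1)^2=\frac1{N_{\rm eff}}-\frac1m. \tag{1}$$
A uniform sample of $b$ distinct points with weights $m/b$ has $N_{\rm eff}=b$. Section 6 shows how (1) determines the gradient error.

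### 3.3 Data Model

All limits are taken as $m\to\infty$. The dimension and covariance may depend on $m$.

**Assumption 3.1 (Data).** After a fixed translation and rotation, $x_j=(\sigma_1\xi_{j1},\dots,\sigma_d\xi_{jd})$. The $\xi_{ji}$ are independent copies of a fixed sub-Gaussian variable $\xi$ with mean $0$, variance $1$ and kurtosis $\kappa=\mathbb E\xi^4>1$. The covariance $\Sigma$ has stable rank $\rho=\operatorname{tr}(\Sigma^2)/\|\Sigma\|^2$ with $\rho/\log m\to\infty$.

**Assumption 3.2 (Budget).** We have $b=m^{\beta+o(1)}$ for a fixed $\beta\in(0,1]$, and $m-b=m^{1-o(1)}$.

Every Gaussian distribution has the product form in Assumption 3.1, with $\kappa=3$. In FedCore with $E$ local epochs, a client that would overrun its deadline by a fixed factor in $(1,E)$ satisfies Assumption 3.2 with $\beta=1$.

## 4 Structure of k-Medoids Coresets

### 4.1 Centrality and Affinity

Center the data, and put $\lambda=\sqrt{\kappa-1}/2$ and $h=\sqrt{2\operatorname{tr}(\Sigma^2)\log m}$. Define *centrality* and *affinity* by
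$$u(x)=\frac{\operatorname{tr}\Sigma-\|x\|^2}{2\lambda h},\qquad z(x,y)=\frac{\langle x,y\rangle}{h}.$$
Write $u_k=u(x_k)$. For $j\ne k$, write $z_{jk}=z(x_j,x_k)$ and define the *score* $Y_{jk}=\lambda u_k+z_{jk}$. Then
$$\|x_j-x_k\|^2=2\operatorname{tr}\Sigma-2h\,(\lambda u_j+Y_{jk}). \tag{2}$$
Hence a non-medoid $j$ joins the medoid with the highest score $Y_{jk}$.

### 4.2 Overview of the Argument

This subsection is informal, and the proof is in Appendix A. Seen from one sample $j$, the points $(u_k,z_{jk})$ fill the unit disc. The best score available at centrality $u$ is therefore about
$$f(u)=\lambda u+\sqrt{(1-u^2)_+}.$$
On $[-1,1]$, the function $f$ is strictly concave. Its maximum is $\sqrt{1+\lambda^2}$, attained at $\sqrt{1-\beta_*}$, where $\beta_*=1/(1+\lambda^2)=4/(\kappa+3)$.

About $m^{1-u^2}$ samples have centrality above $u$. If medoids are taken in order of centrality, scores stop improving after $m^{\beta_*}$ of them. Define
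$$a=\min\{\beta,\beta_*\},\qquad u_0=\sqrt{1-a},\qquad s=f(u_0),\qquad \varphi(u)=1-(s-\lambda u)^2. \tag{3}$$
A typical sample then has score $s$, and a medoid of centrality $u\ge u_0$ attracts about $m^{\varphi(u)}$ samples.

The difficulty is that the solver sees all affinities. It could omit a hub and cover that hub's neighbors with specially chosen medoids. With a large budget, it could also make those neighbors medoids themselves. We show that both arrangements admit an improving swap.

## 5 Effective Size Analysis

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, with probability tending to one, every swap-stable set of $b$ medoids satisfies*
$$N_{\rm eff}=m^{\gamma+o(1)},\qquad
\gamma=\begin{cases}
\beta, & 0<\beta\le \dfrac1\kappa,\\[2mm]
\dfrac{\big(2\sqrt\beta+\sqrt{(\kappa-1)(1-\beta)}\big)^2}{\kappa+1}-1, & \dfrac1\kappa\le\beta\le\dfrac4{\kappa+3},\\[3mm]
\dfrac{2}{\kappa+1}, & \dfrac4{\kappa+3}\le\beta\le1.
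\end{cases}$$
*Its largest weight is $m^{1-(s-\lambda)^2+o(1)}$. The $o(1)$ terms are uniform over swap-stable sets.*

We have $\gamma<\beta$ exactly when $\beta>1/\kappa$. The exponent depends on the distribution only through its kurtosis. Table 1 gives the Gaussian values. In the saturated Gaussian phase, a single medoid represents $m^{\sqrt3-1+o(1)}$ samples, where $\sqrt3-1\approx0.73$. A more detailed statement and the proof appear in Appendix A.2.

| Budget $b$ | $m^{1/3}$ | $m^{1/2}$ | $m^{2/3}$ | $m/2$ |
|---|---|---|---|---|
| Uniform sampling | $1/3$ | $1/2$ | $2/3$ | $1$ |
| k-medoids | $1/3$ | $1/\sqrt2-1/4\approx0.457$ | $1/2$ | $1/2$ |

*Table 1: The limit of $\log N_{\rm eff}/\log m$ for Gaussian data.*

## 6 Evaluations on Learning Tasks

Our evaluations are analytical. Assumptions 3.1 and 3.2 remain in force, and each conclusion holds with probability tending to one over the vectors $x_j$. As in [1], the gradient error for per-sample losses $\mathcal L_j$ is
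$$\epsilon(w)=\frac1m\Big\|\sum_j(\delta_j-1)\nabla\mathcal L_j(w)\Big\|.$$

### 6.1 Gradient Error

For convex models, FedCore clusters the features. This case needs no further assumption on the dimension.

**Corollary 6.1 (Least squares).** *Let the $x_j$ be centered features, and let $\mathcal L_j(w)=\frac12(\langle w,x_j\rangle-y_j)^2$ with $y_j=\langle w^\circ,x_j\rangle+e_j$. Suppose the $e_j$ have mean $0$ and variance $\nu^2$, and are independent of each other, the features and the solver. Then a swap-stable coreset satisfies*
$$\mathbb E_e\,\epsilon(w^\circ)^2=\nu^2\operatorname{tr}\Sigma\cdot m^{-\gamma+o(1)}.$$
*For a uniform sample of the same size, the exponent is $-\beta$.*

*Proof.* Since $\nabla\mathcal L_j(w^\circ)=-e_jx_j$, the expectation equals $\nu^2m^{-2}\sum_j(\delta_j-1)^2\|x_j\|^2$. By Lemma A.2(a), $\|x_j\|^2=(1+o(1))\operatorname{tr}\Sigma$ for all $j$. Apply (1) and Theorem 5.1. $\square$

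When the gradients themselves are clustered, the weights depend on the vectors being summed. In sufficiently high dimension, this dependence cannot cancel the error.

**Corollary 6.2 (Gradient clustering).** *Let $x_j=\nabla\mathcal L_j(w)$, and suppose $\operatorname{tr}\Sigma/\|\Sigma\|\ge m^{\gamma+c}$ for a fixed $c>0$. Then every swap-stable coreset satisfies*
$$\epsilon(w)^2=\operatorname{tr}\Sigma\cdot m^{-\gamma+o(1)}.$$
*A uniform sample has $\mathbb E\,\epsilon(w)^2=\operatorname{tr}\Sigma\,(1/b-1/m)$.*

*Proof.* We use [13, Theorem 1.1]. Let $A$ have independent, centered, isotropic rows of sub-Gaussian norm at most $K$. Let $B$ be a fixed matrix, and let $T$ be a bounded set with Gaussian width $\mathrm w(T)$. Then, with probability at least $1-3e^{-t^2}$,
$$\sup_{v\in T}\big|\|BAv\|-\|B\|_F\|v\|\big|\le C_K\|B\|\Big(\mathrm w(T)+t\sup_{v\in T}\|v\|\Big).$$
Take $A_{ij}=\xi_{ji}$, $B=\operatorname{diag}(\sigma_i)$ and $t=\sqrt{\log m}$. Let $T$ be the $\ell_1$-ball of radius $2$, whose width is $\mathcal O(\sqrt{\log m})$. The vector $v=(\delta-\mathbf 1)/m$ lies in $T$. Its entries sum to zero, so the mean of the data cancels. By (1),
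$$\Big|\epsilon(w)-\sqrt{\operatorname{tr}\Sigma\,(1/N_{\rm eff}-1/m)}\Big|\le C\sqrt{\|\Sigma\|\log m}. \tag{4}$$
Theorem 5.1 gives the first claim. The second follows from (1), since uniform weights are independent of the data. $\square$

By comparison, (2) and Lemma A.2(a) show that the bound $\epsilon\le\operatorname{cost}(S)/m$ of [1, 2] equals $(1+o(1))(1-b/m)\sqrt{2\operatorname{tr}\Sigma}$ for every set $S$ of size $b$.

### 6.2 Limiting Loss of FedCore

**Corollary 6.3 (Mean estimation).** *Let a fixed number $n$ of stragglers hold independent datasets from one distribution as in Corollary 6.2, with losses $\frac12\|w-x_j^i\|^2$. In every round, each client takes one full gradient step and $E-1\ge1$ coreset gradient steps of size $\eta\in(0,1)$, and the server averages all clients. Suppose the solver is a deterministic function of the pairwise distances and returns a swap-stable set. Then the global model converges to a point $w_\infty$ with*
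$$\mathcal L(w_\infty)-\mathcal L(w_*)=\operatorname{tr}\Sigma\cdot m^{-\gamma+o(1)},$$
*where $\mathcal L$ is the average loss and $w_*$ is its minimizer.*

*Proof.* Gradient differences do not depend on $w$, so each client selects the same coreset in every round. Let $\Delta=(nm)^{-1}\sum_{i,j}(\delta^i_j-1)x^i_j$ and $q=1-\eta$. One round maps $w-w_*$ to $q^E(w-w_*)+(1-q^{E-1})\Delta$. Hence
$$w_\infty-w_*=\frac{1-q^{E-1}}{1-q^E}\,\Delta,$$
and the coefficient lies in $[1/2,1]$. The proof of (4), applied to all $nm$ vectors, gives $\|\Delta\|^2=\operatorname{tr}\Sigma\cdot m^{-\gamma+o(1)}$. The excess loss is $\frac12\|w_\infty-w_*\|^2$. $\square$

### 6.3 Discussions of Design Choices

The loss of accuracy is caused by the weights. Giving the *same medoids* equal weights $m/b$ restores $N_{\rm eff}=b$. In Corollary 6.1, this recovers the error of uniform sampling up to a factor $1+o(1)$. Inequality (4) holds simultaneously for all nonnegative weights summing to $m$. Equal weights therefore also restore the exponent $\beta$ in Corollaries 6.2 and 6.3 when $\operatorname{tr}\Sigma/\|\Sigma\|\ge m^{\beta+c}$.

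## 7 Concluding Remarks

We determined the exponent of the effective size of k-medoids coresets in high dimensions, and showed that it saturates at $2/(\kappa+1)$. Beyond $m^{4/(\kappa+3)}$ medoids, a longer deadline brings no polynomial improvement until the client can keep nearly all of its data.

The result has **limitations**. It is asymptotic, and we do not quantify the $o(1)$ terms. It concerns one high-dimensional population, so it does not rule out gains on tightly clustered or low-dimensional data. Greedy selection need not be swap-stable and is not covered. We also leave open whether Corollary 6.2 holds without its additional dimension condition.

## A Effective Size Analysis Proof

### A.1 Problem Settings and Notations

We translate, rotate and scale the data so that $x_j=(\sigma_i\xi_{ji})_i$ and $\max_i\sigma_i=1$. Then $\rho=\sum_i\sigma_i^4\le\operatorname{tr}\Sigma$, and $h=o(\operatorname{tr}\Sigma)$. The symbols $C$ and $\Omega(1)$ denote positive constants that may depend on all fixed parameters. "With high probability" (w.h.p.) means with probability tending to one.

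By (3), $s-\lambda u_0=\sqrt a$ and $\varphi(u_0)=1-a>0$. The function $f$ is strictly decreasing on $[u_0,1]$, so $s>f(1)=\lambda$. In particular, $\varphi$ is increasing for $u\le1+o(1)$.

**Hubs and followers.** For $\zeta>0$, the set of *hubs* is $H=\{k:u_k\ge u_0-\zeta\}$. A pair $\alpha,\zeta>0$ is *admissible* if
$$2\alpha<u_0-\zeta,\qquad \max_{[u_0-\zeta,\,1]}f\le s+\alpha/2,\qquad 2\alpha^2+(\sqrt a+2\alpha+\lambda\zeta)^2<1.$$
These conditions hold when $\alpha$ is small and $\zeta$ is small in terms of $\alpha$. For such a pair we use three terms.

- A sample $j\neq k$ is a *follower* of $k\in H$ if $u_j\in[\alpha,2\alpha]$ and $Y_{jk}\ge s+2\alpha$. Followers are never hubs.
- A pair $(j,\ell)$ is *unusual* if $z_{j\ell}\ge\sqrt{(1-u_\ell^2)_+}+\alpha$.
- A follower $j$ of $k$ is *clean* if no pair $(j,\ell)$ with $\ell\notin\{j,k\}$ is unusual.

Suppose all $|u_\ell|\le1+o(1)$. Then a clean follower $j$ of $k$ satisfies, for all $\ell\notin\{j,k\}$,
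$$z_{j\ell}<1+\alpha,\qquad Y_{j\ell}<f(u_\ell)+\alpha,\qquad\text{and}\quad Y_{j\ell}<s+\tfrac32\alpha\ \text{ if }\ell\in H. \tag{5}$$
Thus different hubs have disjoint sets of clean followers. For $k\in H$ and $M\subseteq H$, put
$$n_k=m^{1-\alpha^2-(s+2\alpha-\lambda u_k)^2},\qquad N(M)=\sum_{k\in M}n_k.$$
Admissibility gives $n_k\ge m^{\alpha^2+\Omega(1)}$.

**Medoids.** For a set $S$ of $b$ medoids, let $g=\min_{k\in S}\delta_k\le m/b$. For $j\notin S$, let $Y_j=\max_{k\in S}Y_{jk}$.

### A.2 Proofs of Main Results

Theorem 5.1 is a consequence of the following description of the individual weights.

**Theorem A.1.** *Fix $\theta>0$. Under Assumptions 3.1 and 3.2, w.h.p. every swap-stable set $S$ of size $b$ satisfies the following, uniformly in $S$ and $k$.*

1. *Every $k$ with $u_k\ge u_0+\theta$ belongs to $S$.*
2. *Every $k\in S$ has $\delta_k\le m^{\varphi(u_k)_++o(1)}$.*
3. *Every $k$ with $u_k\ge u_0+\theta$ has $\delta_k\ge m^{\varphi(u_k)-o(1)}$.*

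The proof uses three lemmas, which are proved in Appendix A.3.

**Lemma A.2 (Counts).** *The following hold w.h.p.*

- **(a)** *All $|u_k|\le1+o(1)$ and all $|z_{jk}|\le2$.*
- **(b)** *Uniformly in $u\in[0,1]$, at most $m^{1-u^2+o(1)}$ samples have $|u_k|\ge u$. For fixed $u\in[0,1)$, at least $m^{1-u^2-o(1)}$ samples have $u_k\ge u$.*
- **(c)** *Uniformly in $k$ and $z\ge0$, at most $m^{(1-z^2)_++o(1)}$ samples $j$ have $z_{jk}\ge z$.*
- **(d)** *For a fixed closed set $K\subset\mathbb R^2$ disjoint from the closed unit disc, at most $m^{1-\Omega(1)}$ pairs $(j,k)$ have $(u_k,z_{jk})\in K$.*
- **(e)** *For fixed $u,z\ge0$ with $u^2+z^2<1$, every $j$ has some $k\ne j$ with $u_k\ge u$ and $z_{jk}\ge z$.*
- **(f)** *For fixed $\tau>0$ and every $S$ of size $b$, at most $m^{1-\Omega(1)}$ non-medoids have $Y_j\ge s+\tau$.*

**Lemma A.3 (Followers).** *Fix an admissible pair $\alpha,\zeta$ and $0<\tau<\min\{\alpha^2/4,\,s-\lambda\}$. The following hold w.h.p.*

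- **(a)** *Every $k\in H$ has $n_km^{o(1)}$ followers, of which at most $n_km^{-\alpha^2/2}$ are not clean.*
- **(b)** *Suppose $\beta=a$. Let $M\subseteq H$ and $X\subseteq[m]\setminus H$ be any sets with $|X|\le b$. Then at most*
$$m^{-\alpha^2}N(M)+5(|M|+|X|)\log m$$
*samples $j\notin X$ follow a member of $M$ and have $Y_{j\ell}\ge s+\alpha$ for some $\ell\in X$.*
- **(c)** *Let $M\subseteq H$ be any set such that*
$$Q:=\sum_{\ell\in H\setminus M}m^{-(s-\tau-\lambda u_\ell)^2}\ge m^{-\tau}.$$
*Then at least $m^{-2\tau}N(M)$ clean followers $j$ of members of $M$ have $Y_{j\ell}\ge s-\tau$ for some $\ell\in H\setminus M$.*

**Lemma A.4 (Swaps).** *Suppose Lemma A.2(a) holds, $m$ is large, and $S$ is swap-stable.*

- **(a)** *For every $k\notin S$, we have $\sum_{j\notin S\cup\{k\}}(Y_{jk}-Y_j)_+\le Cg$.*
- **(b)** *If $j\in S$ and $\delta_j=1$, then $\lambda u_j+Y_{j\ell}\le\lambda u_i+Y_i$ for all $\ell\in S\setminus\{j\}$ and $i\notin S$.*

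***Proof of Theorem A.1.*** By a diagonal argument, there are events of probability tending to one on which Lemmas A.2 and A.3 hold for each rational choice of parameters, once $m$ is large. All parameters below may be taken rational.

Take any sequence of datasets in these events and any sequence of swap-stable sets. It suffices to prove the conclusions along a further subsequence of every subsequence, which also gives uniformity. We may therefore assume
$$g=m^{\omega+o(1)},\qquad 0\le\omega\le1-\beta\le1-a.$$
We prove statements 1 and 3 in two cases, and then deduce statement 2. In both cases,
$$B=\{j\notin S:Y_j<s-\tau\}$$
denotes the set of poorly covered samples, for a value of $\tau$ to be chosen.

**Case I: $\omega=1-a$.** Here $\beta=a$. Let $M_\theta=\{k\notin S:u_k\ge u_0+\theta\}$, where we may assume $u_0+\theta<1$. Choose an admissible pair with $\alpha$ so small that
$$n_k\ge m^{1-a+\Omega(1)}\quad\text{whenever }u_k\ge u_0+\theta. \tag{6}$$
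Choose $0<\tau\le\lambda\zeta/2$, and then $\theta'\in(0,1-u_0)$ with $f(u_0+\theta')>s-\tau/2$. Let $X=S\setminus H$.

We first bound $|X|$. By Lemma A.2(e), each $j\in B$ has some $k$ with $u_k\ge u_0+\theta'$ and $Y_{jk}\ge s-\tau/2$. This $k$ cannot be a medoid, so it lies in $M_{\theta'}$. Lemma A.4(a) gives $|B|\le Cg|M_{\theta'}|$.

If a non-medoid $j\notin B$ belongs to the cluster of $\ell\in X$, then
$$z_{j\ell}\ge s-\tau-\lambda(u_0-\zeta)\ge\sqrt a+\tau.$$
By Lemma A.2(c), each such cluster has only $o(g)$ members outside $B$. It therefore has at least $g/2$ members in $B$, and
$$|X|\le 2|B|/g\le C|M_{\theta'}|. \tag{7}$$

Next we bound $|M_\theta|$ in terms of $|X|$. Write $M=M_\theta$. By (5), each clean follower $j$ of a member of $M$ satisfies at least one of the following:

- $j\in X$;
- $j\notin X$, and $Y_{j\ell}\ge s+\alpha$ for some $\ell\in X$;
- $j\notin S$, and $Y_j\le s+\frac32\alpha$.

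Lemma A.3(b) bounds the number of the second kind. A follower of the third kind would gain score at least $\alpha/2$ from its hub, so Lemma A.4(a) bounds their number by $Cg|M|$. With Lemma A.3(a), this gives
$$m^{-o(1)}N(M)\le|X|+m^{-\alpha^2}N(M)+5(|M|+|X|)\log m+Cg|M|.$$
By (6), all terms not involving $|X|$ can be absorbed on the left. Hence $m^{1-a}|M|\le|X|$ for large $m$, and (7) yields
$$|M_\theta|\le Cm^{-(1-a)}|M_{\theta'}|.$$

The exponent $1-a$ does not depend on $\theta$. Apply this inequality a fixed number of times exceeding $1/(1-a)$, and bound the size of the last set by $m$. This shows that $M_\theta=\emptyset$ for each fixed $\theta$ and large $m$, which is statement 1.

Now (7) gives $X=\emptyset$, that is, $S\subseteq H$. By (5), every clean follower of a medoid $k$ is assigned to $k$. Thus $\delta_k\ge n_km^{-o(1)}$. Letting $\alpha\to0$ proves statement 3.

**Case II: $\omega<1-a$.** We first show that $a=\beta_*$. Otherwise $u_0$ lies strictly to the right of the maximizer of $f$. We can then choose small $\zeta,\tau>0$ with
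$$f(u_0-\zeta)\ge s+3\tau,\qquad (u_0-\zeta)^2>\omega.$$
By Lemma A.2(f) and Assumption 3.2, there are $m^{1-o(1)}$ non-medoids with $Y_j<s+\tau$. By Lemma A.2(e), each has some $k\in H$ with $Y_{jk}\ge s+2\tau$, and necessarily $k\notin S$. Lemmas A.4(a) and A.2(b) give
$$m^{1-o(1)}\le Cg|H|\le m^{\omega+1-(u_0-\zeta)^2+o(1)},$$
which is a contradiction. Hence $a=\beta_*$ and $s=\max_{[-1,1]}f>1$.

Choose an admissible pair so small that
$$n_k\ge gm^{\alpha}\ \text{ for all }k\in H,\qquad (u_0-\zeta)^2>\omega,\qquad 1+\alpha+2\lambda\alpha<s-\alpha.$$
The first condition can be met because $\varphi(u_0)>\omega$. Choose $\tau$ as in Lemma A.3, and small enough that also
$$2\tau<\alpha,\qquad(2+\lambda)\tau<\lambda\alpha,\qquad f(u_0-\zeta)<s-\tau.$$
Let $M=H\setminus S$. By Lemma A.2(e), each $j\in B$ has a hub of score at least $s-\tau/2$, and that hub lies in $M$. Lemma A.4(a) gives
$$|B|\le Cg|M|\le Cg|H|\le m^{1-\Omega(1)}. \tag{8}$$

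We check the hypothesis of Lemma A.3(c). The set $\{(u,z):u\le u_0-\zeta,\ \lambda u+z\ge s-\tau\}$ misses the closed unit disc. By Lemma A.2(d), at most $m^{1-\Omega(1)}$ samples have score at least $s-\tau$ with a non-hub. Together with (8), this shows that $m^{1-o(1)}$ non-medoids have such a score with a member of $H\cap S=H\setminus M$. By Lemma A.2(c), their number is at most $m^{1+o(1)}Q$. Thus $Q\ge m^{-o(1)}$, as required.

*Claim.* Let $j\in S$ be a clean follower of $k$, and suppose $Y_{j\ell}\ge s-\tau$ for another medoid $\ell$. Then the cluster of $j$ contains $k$ or a member of $B$.

To prove the claim, use Lemma A.2(b) and (f) to find a non-medoid $i$ with $u_i<\tau$ and $Y_i<s+\tau$. Then
$$\lambda u_j+Y_{j\ell}\ge\lambda\alpha+s-\tau>\lambda\tau+s+\tau>\lambda u_i+Y_i.$$
By Lemma A.4(b), the cluster of $j$ has a member $i'\ne j$. If $i'\ne k$, then (5) gives
$$Y_{i'}=\lambda u_j+z_{ji'}<2\lambda\alpha+1+\alpha<s-\tau.$$
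So $i'\in B$, and the claim follows.

Now consider the clean followers supplied by Lemma A.3(c). By the claim, at most $|M|+|B|$ of them are medoids. The others have $Y_j\le s+\alpha$ by (5), so Lemma A.4(a) bounds their number by $Cg|M|$. Using (8), we obtain
$$gm^{\alpha-2\tau}|M|\le m^{-2\tau}N(M)\le Cg|M|.$$
Hence $M=\emptyset$ for large $m$. This proves statement 1, and (8) gives $B=\emptyset$.

Finally, let $j$ be a clean follower of $k\in H\subseteq S$. If $j$ were a medoid, the claim with $\ell=k$ would place the medoid $k$ in the cluster of $j$, which is impossible. So $j\notin S$, and by (5) it is assigned to $k$. Thus $\delta_k\ge n_km^{-o(1)}$. Letting $\alpha\to0$ proves statement 3.

**Upper bounds in both cases.** Apply statement 1 and Lemma A.2(e) with $\theta\to0$. Every non-medoid then has $Y_j\ge s-o(1)$. Each non-medoid in the cluster of $k$ therefore has $z_{jk}\ge s-\lambda u_k-o(1)$. Lemma A.2(c) gives statement 2. $\square$

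***Proof of Theorem 5.1.*** By Theorem A.1, medoids with $u_k<u_0$ have weight at most $m^{1-a+o(1)}$. Since the weights sum to $m$, these medoids contribute at most $m^{2-a+o(1)}$ to $\sum_k\delta_k^2$.

Divide the remaining centralities into short intervals. Lemma A.2(a) and (b), with statements 2 and 3 of Theorem A.1, give
$$\frac{\log\sum_k\delta_k^2}{\log m}\longrightarrow\max_{u\in[u_0,1]}\{1-u^2+2\varphi(u)\}.$$
The value at $u_0$ is $2-a$, so this maximum also accounts for the first contribution. Hence
$$\gamma=\min_{u\in[u_0,1]}\{u^2+2(s-\lambda u)^2\}-1.$$

The unconstrained minimizer is $\hat u=2\lambda s/(1+2\lambda^2)$. It is less than $1$ because $s^2\le1+\lambda^2$. Substituting $s=\lambda\sqrt{1-a}+\sqrt a$ shows that $\hat u\ge u_0$ exactly when $a\ge1/(1+4\lambda^2)=1/\kappa$.

If $a\le1/\kappa$, then $a=\beta$, the minimum is attained at $u_0$, and $\gamma=\beta$. Otherwise
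$$\gamma=\frac{2s^2}{1+2\lambda^2}-1=\frac{\big(2\sqrt a+\sqrt{(\kappa-1)(1-a)}\big)^2}{\kappa+1}-1,$$
which equals $2/(\kappa+1)$ at $a=\beta_*$. Finally, $\max_ku_k\to1$ by Lemma A.2(a) and (b), so the largest weight is $m^{\varphi(1)+o(1)}$. $\square$

### A.3 Proofs of Lemmas

We begin with a moderate deviation estimate. Put $A=(\rho/\log m)^{1/4}\to\infty$ and
$$r=\max\{1/A,\ 2\,\mathbb E[\xi^2\mathbf 1_{|\xi|>A}]\}\to0.$$
Call a family of vectors *regular* if, for each member $(\sigma_iv_i)_i$ and each other member $(\sigma_iv_i')_i$, the four quantities
$$\Big|\sum_i\sigma_i^4(v_i^2-1)\Big|,\qquad\Big|\sum_i\sigma_i^4v_i\Big|,\qquad\sum_i\sigma_i^4v_i^2\mathbf 1_{|v_i|>A},\qquad\Big|\sum_i\sigma_i^4v_iv_i'\Big|$$
are at most $r\rho$. For the dataset, each quantity is a weighted sum of independent sub-exponential variables, with $\sigma_i^4\le1$ and $\sum_i\sigma_i^8\le\rho$. By Bernstein's inequality [15, Theorem 2.8.2], each condition fails with probability at most $2e^{-\Omega(r^2\rho)}$. Since $r^2\rho/\log m\to\infty$, the dataset is regular w.h.p.

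**Lemma A.5.** *Let $y_1,\dots,y_n$ be a regular family with $0\le n\le3$, and let $x$ be a fresh sample. Then $V=(u(x),z(x,y_1),\dots,z(x,y_n))$ satisfies the large deviation principle with speed $\log m$ and rate $\|v\|^2$. In particular,*
$$\mathbb P(V\in J)=m^{-\inf_{v\in J}\|v\|^2+o(1)}.$$
*This is uniform over regular families, and over products $J$ of intervals whose lengths are bounded below and whose finite endpoints are bounded.*

*Proof.* Write $y_l=(\sigma_iv_{li})_i$ and $\psi(p,q)=\log\mathbb E\,e^{p(1-\xi^2)+q\xi}$. For fixed $t\in\mathbb R^{n+1}$,
$$\log\mathbb E\,m^{\langle t,V\rangle}=\sum_i\psi(p_i,q_i),\qquad p_i=\frac{\sigma_i^2\log m}{2\lambda h}\,t_0,\qquad q_i=\frac{\sigma_i^2\log m}{h}\sum_{l=1}^nt_lv_{li}.$$
Note that $(\log m/h)^2=\log m/(2\rho)$. On coordinates where all $|v_{li}|\le A$, both $p_i$ and $q_i$ tend to zero uniformly. There,
$$\psi(p_i,q_i)=2\lambda^2p_i^2-p_iq_i\,\mathbb E\xi^3+\tfrac12q_i^2+o(p_i^2+q_i^2).$$
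On the other coordinates, $p_i$ still tends to zero. The Cauchy–Schwarz inequality and sub-Gaussianity then give $0\le\psi(p_i,q_i)\le C(p_i^2+q_i^2)$. By the third regularity condition, the sum of $p_i^2+q_i^2$ over these coordinates is $\mathcal O(r\log m)$.

The other three conditions now give $\sum_i\psi(p_i,q_i)=(\|t\|^2/4+o(1))\log m$. This limit is finite and differentiable everywhere, and its Legendre transform is $\|v\|^2$. The Gärtner–Ellis theorem [14, Theorem 2.3.6] therefore applies along every sequence of regular families, which gives uniformity over families. Uniformity over $J$ follows by rounding endpoints inward and outward to a fine finite grid. $\square$

We also use two Chernoff bounds for a binomial variable $Z$: $\mathbb P(Z\ge t)\le2^{-t}$ for $t\ge6\,\mathbb EZ$, and $\mathbb P(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}$.

***Proof of Lemma A.2.*** We bound each failure event intersected with regularity of the dataset. By monotonicity, the uniform bounds only need to be checked on finite grids of thresholds, with an arbitrarily small fixed error in the exponent.

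Part (a) follows from Lemma A.5 and a union bound over samples and pairs. The counts in (b) are binomial with mean $m^{1-u^2+o(1)}$. Given a regular $x_k$, the count in (c) is binomial with mean $m^{1-z^2+o(1)}$. The Chernoff bounds prove both parts, with a union bound over $k$ for (c).

For (d), condition on $x_j$. Since $\inf_K\|v\|^2>1$, each pair has probability at most $m^{-1-\Omega(1)}$, and Markov's inequality applies. For (e), condition on $x_j$ again. The failure probability is
$$\big(1-m^{-u^2-z^2+o(1)}\big)^{m-1}\le e^{-m^{\Omega(1)}},$$
which allows a union bound over $j$.

For (f), suppose first that $a=\beta_*$. The half-plane $\lambda u+z\ge s+\tau$ misses the unit disc, so (d) applies. If $a=\beta<\beta_*$, the part of this half-plane with $u\ge u_0$ still misses the disc, which handles medoids with $u_k\ge u_0$. Any other medoid requires $z_{jk}\ge\sqrt a+\tau$. By (c), these medoids account for at most
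$$b\,m^{(1-(\sqrt a+\tau)^2)_++o(1)}\le m^{1-\Omega(1)}$$
samples. $\square$

***Proof of Lemma A.3.*** Dividing the centralities into short intervals and using Lemma A.2(b) gives, w.h.p.,
$$\sum_\ell m^{-(1-u_\ell^2)_+}\le m^{o(1)}. \tag{9}$$
Let $G$ be the event that the dataset is regular, that Lemma A.2(a) and (9) hold, and that $|H|\le m/2$. This event holds w.h.p., and we bound failure events intersected with it. Its conditions pass to subfamilies, so we may assume them for any vectors on which we condition.

Condition on a subfamily containing a hub $k$. By Lemma A.5, a fresh sample follows $k$ with probability $(n_k/m)\,m^{o(1)}$. By the same lemma and (9),
$$\mathbb P\big(\text{it follows }k\text{ and forms an unusual pair with another member}\big)\le\frac{n_k}{m}\,m^{-\alpha^2+o(1)}. \tag{10}$$

**(a)** Given $x_k$, the number of followers is binomial with mean $n_km^{o(1)}\ge m^{\Omega(1)}$. The Chernoff bounds give the first assertion for all hubs.

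For the second, we use decoupling by a random partition, as in [15, Section 6.1]. Let $Z$ count the followers of $k$ that are not clean. Let $I$ contain each index independently with probability $1/2$. Let $Z_I$ count the followers $j\in I$ that have an unusual pair $(j,\ell)$ with $\ell\notin I\cup\{k\}$.

Given the data, $0\le Z_I\le Z$ and $\mathbb E_IZ_I\ge Z/4$. Hence $\mathbb P_I(Z_I\ge Z/8)\ge1/7$. Given instead $I$ and the vectors indexed by $I^c\cup\{k\}$, the variable $Z_I$ is binomial. By (10), its mean is at most $n_km^{-\alpha^2+o(1)}$. Therefore
$$\mathbb P\big(G,\ k\in H,\ Z\ge n_km^{-\alpha^2/2}\big)\le7\,\mathbb P\big(G,\ k\in H,\ Z_I\ge\tfrac18n_km^{-\alpha^2/2}\big)\le e^{-m^{\Omega(1)}}.$$
A union bound over $k$ completes this part.

**(b)** Fix disjoint index sets $M$ and $X$ with $|X|\le b$, and condition on their vectors. We only need to consider outcomes with $M\subseteq H$ and $X\cap H=\emptyset$. For $\ell\in X$, the inequality $Y_{j\ell}\ge s+\alpha$ requires $z_{j\ell}\ge\sqrt a+\alpha$. By Lemma A.5, the count in question is binomial with mean at most
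$$N(M)\,b\,m^{-(\sqrt a+\alpha)^2+o(1)}=o\big(m^{-\alpha^2}N(M)\big).$$
With $n=|M|+|X|$, the stated bound thus fails with probability at most $2^{-5n\log m}\le m^{-3n}$. There are at most $(2m)^n$ such pairs of sets, and $\sum_{n\ge1}(2m)^nm^{-3n}\to0$.

**(c)** Condition on the set $H$ and its vectors. The other samples, of which there are at least $m/2$, are independent and conditioned on $u<u_0-\zeta$. This event has probability $1-o(1)$ and contains every follower event. The conditioning therefore changes the probabilities below only by a factor $1+o(1)$.

Fix a nonempty $M$ with $Q\ge m^{-\tau}$, and fix $k\in M$. For a fresh sample that follows $k$, let $W$ count the members of $H\setminus M$ with which it has score at least $s-\tau$. Put $W=0$ if it does not follow $k$. Lemma A.5 with two and three fixed vectors gives
$$\mathbb EW=\frac{n_k}{m}\,Q\,m^{o(1)},\qquad\mathbb EW^2\le\frac{n_k}{m}\,(Q+Q^2)\,m^{o(1)}.$$
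By the Cauchy–Schwarz inequality, $\mathbb P(W>0)\ge(n_k/m)\,m^{-\tau-o(1)}$. By (10), this bound remains valid if we also forbid unusual pairs with $H\setminus\{k\}$.

As in (5), the resulting events are disjoint for different $k\in M$. The number of samples in their union is therefore binomial with mean at least
$$N(M)\,m^{-\tau-o(1)}\ge|M|\,m^{\Omega(1)}.$$
There are at most $m^n$ sets $M$ of size $n$. By the Chernoff bound and a union bound, w.h.p. all these counts are at least half their means. By part (a), at most $N(M)m^{-\alpha^2/2}$ of the counted samples are not clean. At least $m^{-2\tau}N(M)$ remain. $\square$

***Proof of Lemma A.4.*** By (2), the distance between distinct samples $j$ and $k$ is $D(\lambda u_j+Y_{jk})$, where $D(t)=\sqrt{2\operatorname{tr}\Sigma-2ht}$. The arguments of $D$ are bounded by Lemma A.2(a), and $h=o(\operatorname{tr}\Sigma)$. Measure lengths in units of $h/\sqrt{2\operatorname{tr}\Sigma}$. Then, uniformly on this range,
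$$D(t)-D(t')=(1+o(1))(t'-t).$$
In particular, all pairwise distances are positive, and any two of them differ by at most $C$.

For (a), swap $k$ with a medoid $\ell$ of weight $g$. The new cost of $\ell$ exceeds the old cost of $k$ by at most $C$. The cost of each other member of the cluster of $\ell$ rises by at most $C$. Each non-medoid $j\ne k$ outside this cluster can keep its medoid or move to $k$, so it saves at least $\frac12(Y_{jk}-Y_j)_+$. By stability, these savings total at most $Cg$. The members of the cluster of $\ell$ contribute at most another $Cg$ to the sum in (a).

For (b), swap $j$ with $i$. No other sample was assigned to $j$, so the cost changes by at most $D(\lambda u_j+Y_{j\ell})-D(\lambda u_i+Y_i)$. By stability, this quantity is nonnegative. Since $D$ is strictly decreasing, the claim follows. $\square$
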